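\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\I}{\mathbb{I}}

\title{\bf An Elementary Proof of Weak Convergence for the IPW Tail Quantile Score Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Wang, Cai, Wang, Shi and Tang (2026), which states that the inverse-probability-weighted (IPW) tail quantile score process converges to a multivariate Brownian motion. The original proof uses bracketing numbers. Ours uses the fact that exceedance events are nested: once random signs are attached to the observations, the process becomes a random walk, and one reflection bounds its oscillation. No entropy bound, chaining, tightness criterion or earlier functional limit theorem is needed. The same argument determines exactly when the theorem holds. It always holds for continuous outcomes. For outcomes with ties, which the original statement does not exclude, it holds if and only if an explicit bias term tends to zero.
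\end{abstract}

\noindent{\it Keywords:} Conditional extreme quantile treatment effect; Reflection principle; Symmetrization; Tail empirical process

\section{Introduction}\label{sec:intro}

The effect of a treatment on very large outcomes may differ from one subpopulation to another. Measuring this effect in an observational study requires high conditional quantiles of the potential outcomes, estimated from few tail observations and adjusted for treatment assignment. Extrapolation methods combine estimates from many quantile levels, so their analysis calls for limit theorems that are uniform in the level.

Inverse probability weighting is a common tool for such problems. \citet{Firpo2007} used it for quantile treatment effects at fixed levels, and \citet{Zhang2018} and \citet{Deuber2024} studied marginal effects at extreme levels. \citet{WCWST2026} considered conditional extreme quantile treatment effects (CEQTEs) under a linear quantile model. Their main theoretical result, Theorem~1 of that paper, is a Brownian limit for the IPW tail quantile score process, on which the analysis of their estimators is based. More recently, \citet{WJC2026} estimated conditional effects by kernel localization, and \citet{Carl2026} obtained a Gaussian approximation for a marginal IPW tail quantile process under a domain-of-attraction condition.

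Existing routes to limits of this kind rest on substantial theory. \citet[Remark~2]{WCWST2026} describe their proof as a bracketing-number argument; the details are in a supplement that we have not seen. The central limit theorems under bracketing, like those under uniform entropy, are in turn proved by chaining \citep[Section~2.11]{VW1996}. Among classical results, the closest are those of \citet{Koul1970} for weighted empirical processes and \citet{Einmahl1992} for the uniform tail empirical process. For the ordinary empirical process, \citet{Marckert2008} gave a simple proof that starts from Donsker's invariance principle for random walks.

In this paper, we prove the theorem of \citet{WCWST2026} from the finite-dimensional central limit theorem. As the threshold falls, observations join the set of exceedances and never leave it. After symmetrization, the weighted count of exceedances is therefore a random walk, given the data. Reflection then bounds the fourth moment of its oscillation on an interval of length $1/m$ by a quantity of order $m^{-2}$. Summing over $m$ intervals leaves order $m^{-1}$, so one fixed grid approximates the whole path. The individual devices are classical. Symmetrization and L\'evy's reflection inequality can be found in \citet{VW1996}, their use for weighted empirical distribution functions goes back at least to \citet{MarcusZinn1984}, and the fixed-grid approximation follows \citet[Chapter~V]{Pollard1984}. Our contribution is to combine them into a direct proof for the IPW score process, with the maximal inequality proved in full, and to obtain the exact condition on ties.

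Section~\ref{sec:model} sets out the model. Section~\ref{sec:theory} states the theorem and relates it to the original statement, and Section~\ref{sec:discussion} discusses its scope. The complete proof appears in the Supplementary Materials that follow.

\section{Model and Score Process}\label{sec:model}

We work in the setting of \citet{WCWST2026}. The data $(Y_s,\bX_s,T_s)$, $s=1,\ldots,n$, come from independent copies of an outcome $Y$, a confounder vector $\bX$, a treatment $T\in\{0,1\}$, and potential outcomes $Y(0)$ and $Y(1)$. Write $\pi(\bX)=P(T=1\mid\bX)$. Let $F_{Y(j)\mid\bx}$ be the distribution function of $Y(j)$ given $\bX=\bx$, and let $Q_{Y(j)\mid\bx}(\tau)=\inf\{y:F_{Y(j)\mid\bx}(y)\ge\tau\}$.

\begin{assumption}[Potential outcomes]\label{as:po}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $Y=Y(T)$.
\item Given $\bX$, the pair $\{Y(0),Y(1)\}$ is independent of $T$.
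\item There are constants with $0<c_1\le\pi(\bX)\le c_2<1$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Linear upper quantiles]\label{as:lin}
The vector $\bX$ takes values in $\{1\}\times[0,1]^{d-1}$. There are $\tau_c\in(0,1)$ and vectors $\bbeta_j(\tau)$ such that $Q_{Y(j)\mid\bx}(\tau)=\bx^\top\bbeta_j(\tau)$ for $j=0,1$, all $\tau\in[\tau_c,1)$ and all $\bx$ in the support of $\bX$.
\end{assumption}

Any compact support reduces to this case by an affine rescaling of the non-intercept coordinates. Put $\omega_{s,1}=T_s/\pi(\bX_s)$ and $\omega_{s,0}=(1-T_s)/\{1-\pi(\bX_s)\}$. The IPW tail quantile score process is the normalized score of the weighted quantile regression at level $1-k_nt/n$, evaluated at the true coefficient:
\[
\bV_{n,j}(t)=\frac1{\sqrt{k_n}}\sum_{s=1}^n\omega_{s,j}
\left[\I\left\{Y_s>\bX_s^\top\bbeta_j\Big(1-\frac{k_nt}{n}\Big)\right\}-\frac{k_nt}{n}\right]\bX_s,
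\qquad 0<t\le1,
\]
with $\bV_{n,j}(0)=0$. It is defined as soon as $k_n/n\le1-\tau_c$.

If the outcome has atoms, its $(1-u)$-quantile may be exceeded with probability less than $u$. We measure this shortfall by
\begin{equation}\label{eq:b}
b_{n,j}=\frac{n}{\sqrt{k_n}}\sup_{0<u\le k_n/n}\Big[u-P\big\{Y(j)>\bX^\top\bbeta_j(1-u)\big\}\Big].
\end{equation}
When the conditional distribution functions are continuous, $b_{n,j}=0$.

\section{Large Sample Properties}\label{sec:theory}

For $j\in\{0,1\}$, let
\[
\bSigma_j=E\left[\Big\{\frac1{\pi(\bX)}\Big\}^{j}\Big\{\frac1{1-\pi(\bX)}\Big\}^{1-j}\bX\bX^\top\right],
\]
and let $\cV_j$ be $\bSigma_j^{1/2}$ times a standard $d$-dimensional Brownian motion. Thus $\cV_j$ is a centered Gaussian process with continuous paths and $\operatorname{Cov}\{\cV_j(t_1),\cV_j(t_2)\}=(t_1\wedge t_2)\bSigma_j$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:po} and~\ref{as:lin} hold, let $k_n\to\infty$ and $k_n/n\to0$, and fix $j\in\{0,1\}$. Then
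\[
\bV_{n,j}\rightsquigarrow\cV_j\qquad\text{in }\ell^\infty([0,1])^d
\]
if and only if $b_{n,j}\to0$. In particular, the convergence holds whenever the functions $F_{Y(j)\mid\bx}$ are continuous.
\end{theorem}

\begin{remark}
Theorem~1 of \citet{WCWST2026} asserts this convergence with no condition on ties. Their Section~3.1, however, takes the quantile score to have conditional mean zero, which amounts to $b_{n,j}=0$. Some such condition is needed: if $Y(j)$ is constant, then both assumptions hold, but $\bV_{n,j}(1)=-\sqrt{k_n}\,n^{-1}\sum_s\omega_{s,j}\bX_s$ diverges. Theorem~\ref{thm:main} contains the intended result and every other case in which its conclusion is true. Like the original, it requires no domain-of-attraction condition.
\end{remark}

\begin{remark}
Discrete heavy-tailed outcomes can be covered. Let $d=1$, let $U$ be uniform on $(0,1)$ and independent of $T$, and let $Y(j)=\lfloor1/U\rfloor$. The bracket in \eqref{eq:b} equals $u-1/\lceil1/u\rceil$. This is at most $u^2$, and it tends to $1/\{N(N+1)\}$ as $u\uparrow1/N$ for an integer $N$. Taking $N=\lceil n/k_n\rceil$ gives $b_{n,j}\sim k_n^{3/2}/n$. The Brownian limit therefore holds exactly when $k_n=o(n^{2/3})$.
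\end{remark}

Theorem~\ref{thm:main} is proved in Section~S1.2, using the inequality of Section~S1.1.

\section{Discussion}\label{sec:discussion}

The Brownian limit comes from three properties: the weights are bounded, the exceedance events are nested, and their conditional probabilities are close to the nominal ones. Linearity serves only to identify $\bX^\top\bbeta_j(\tau)$ as a conditional quantile. The theorem and its proof therefore hold unchanged with an arbitrary $Q_{Y(j)\mid\bX}(\tau)$ in its place.

We have treated only the score process. The expansions of the estimators in Theorems~2 and~3 of \citet{WCWST2026} involve estimated coefficients, estimated propensity scores and second-order tail conditions, and we do not reprove them. Exceedance events at estimated coefficients need not be nested, so that step calls for a different argument.

\section*{Supplementary Materials}
\setcounter{equation}{0}
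\renewcommand{\theequation}{S.\arabic{equation}}

We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for its supremum over $t$, and $E^*$ for outer expectation. The proof of convergence cites two textbook facts \citep[Proposition~2.27 and Lemma~18.9]{vdV1998}.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Lindeberg's theorem.} Suppose that each row of a triangular array consists of independent centered vectors of a fixed dimension, bounded by a constant that tends to zero. If the covariance matrix of the row sum tends to $\Gamma$, then the row sum converges in law to $N(0,\Gamma)$.
\item \emph{Portmanteau lemma.} In a metric space, $V_n\rightsquigarrow V$ if and only if $E^*\phi(V_n)\to E\phi(V)$ for every bounded Lipschitz function $\phi$.
\end{enumerate}

\subsection*{S1.1\quad A maximal inequality for nested events}

\begin{lemma}\label{lem:max}
Let $J\subset\mathbb R$ be countable with largest element $t^*$. Let $B(t)$, $t\in J$, be events that increase with $t$, and let $\xi$ be a random variable with $|\xi|\le K$, possibly dependent on them. Take independent copies $(\xi_s,B_s)$, $s=1,\ldots,n$, and put $f_s(t)=\xi_s\I_{B_s(t)}$. If $nP\{B(t^*)\}\le\lambda$, then
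\[
E\Big\|\sum_{s=1}^n(f_s-Ef_s)\Big\|^4\le96K^4(\lambda^2+\lambda).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take $J$ finite. Let $(f_s')$ be an independent copy of $(f_s)$, and let $(\varepsilon_s)$ be independent fair signs, independent of everything else. Jensen's inequality, the symmetry of $f_s-f_s'$ and the triangle inequality in $L^4$ give
\[
E\Big\|\sum_s(f_s-Ef_s)\Big\|^4
\le E\Big\|\sum_s(f_s-f_s')\Big\|^4
=E\Big\|\sum_s\varepsilon_s(f_s-f_s')\Big\|^4
\le16\,E\Big\|\sum_s\varepsilon_sf_s\Big\|^4 .
\]
Condition on all the $(\xi_s,B_s)$, and write $P_\varepsilon$ and $E_\varepsilon$ for probability and expectation over the signs. List the $N$ indices $s$ for which $B_s(t^*)$ occurs, in the order of the first $t$ at which $B_s(t)$ occurs, breaking ties by index. Let $S_0=0,S_1,\ldots,S_N$ be the partial sums of $\varepsilon_s\xi_s$ along this list. Because the events are nested, each value $\sum_s\varepsilon_sf_s(t)$ is one of the $S_i$.

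Let $x>0$. Given that $i$ is the first index with $|S_i|>x$, the increment $S_N-S_i$ is symmetric and independent of $S_i$, so $|S_N|\ge|S_i|$ with probability at least $1/2$. Hence $P_\varepsilon(\max_i|S_i|>x)\le2P_\varepsilon(|S_N|>x)$. Integrating against $4x^3\,dx$ and expanding $S_N^4$ gives
\[
E_\varepsilon\max_i S_i^4\le2E_\varepsilon S_N^4\le6\Big\{\sum_sf_s(t^*)^2\Big\}^2\le6K^4N^2 .
\]
Finally, $N$ is binomial with mean at most $\lambda$, so $EN^2\le\lambda^2+\lambda$.
\end{proof}

\subsection*{S1.2\quad Proof of Theorem~\ref{thm:main}}

Drop the subscript $j$, and write $k=k_n$ and $\alpha=k/n$. Put
\[
\bZ=\omega\bX,\qquad A(t)=\{Y(j)>\bX^\top\bbeta(1-\alpha t)\},\qquad g(t,\bX)=\alpha t-P\{A(t)\mid\bX\},
\]
with $A(0)=\emptyset$. Then $\bZ\in[0,K]^d$ for $K=\max\{1/c_1,1/(1-c_2)\}$, and $E(\bZ\mid\bX)=\bX$ and $E(\bZ\bZ^\top)=\bSigma$. By Assumption~\ref{as:po}(ii), $\bZ$ and $A(t)$ are independent given $\bX$. Every quantile function is nondecreasing and satisfies $F\{Q(\tau)\}\ge\tau$. Hence $A(t)$ increases with $t$, and
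\begin{equation}\label{eq:g}
g\ge0,\qquad \sup_tEg(t,\bX)=\alpha b_n/\sqrt k .
\end{equation}
Steps~1--4 prove convergence when $b_n\to0$. For continuous outcomes one may read $g=0$ and $b_n=0$ throughout.

\medskip\noindent\emph{Step 1: centering.}
Since $Y_s=Y_s(j)$ whenever $\omega_s\ne0$,
\begin{equation}\label{eq:V}
\bV_n(t)=\frac1{\sqrt k}\sum_s\bZ_s\{\I_{A_s(t)}-\alpha t\}
=\bW_n(t)+E\bV_n(t)-t\sqrt k\,(\bar\bZ-E\bZ),
\end{equation}
where $\bar\bZ=n^{-1}\sum_s\bZ_s$ and $\bW_n(t)=k^{-1/2}\sum_s\{\bZ_s\I_{A_s(t)}-E(\bZ\I_{A(t)})\}$. Moreover, $E\bV_n(t)=-nk^{-1/2}E\{\bX g(t,\bX)\}$. The intercept coordinate of this vector is the largest in absolute value, so $\|E\bV_n\|=b_n$. Therefore
\begin{equation}\label{eq:r}
\|\bV_n-\bW_n\|\le r_n:=b_n+\sqrt k\,|\bar\bZ-E\bZ|,\qquad Er_n\le b_n+dK\sqrt\alpha\to0 .
\end{equation}

\medskip\noindent\emph{Step 2: convergence on a grid.}
The summands of $\bW_n(t)$ are independent, centered and bounded by $K/\sqrt k$. By nesting, \eqref{eq:g} and $|E(\bZ\I_{A(t)})|\le K\alpha$,
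\begin{align*}
\operatorname{Cov}\{\bW_n(t_1),\bW_n(t_2)\}
&=\alpha^{-1}E\big(\bZ\bZ^\top\I_{A(t_1\wedge t_2)}\big)+O(\alpha)\\
&=(t_1\wedge t_2)\bSigma+O(b_n/\sqrt k)+O(\alpha).
\end{align*}
By (F1) and \eqref{eq:r}, the finite-dimensional laws of $\bV_n$ converge to those of $\cV$.

\medskip\noindent\emph{Step 3: oscillation between grid points.}
Fix an integer $m\ge1$ and let $(\Pi_mv)(t)=v(\lfloor mt\rfloor/m)$. For each $a\in\{0,1/m,\ldots,1-1/m\}$, apply Lemma~\ref{lem:max} with $J$ the rationals in $[a,a+1/m]$, with $B(t)=A(t)\setminus A(a)$, and with $\xi$ a coordinate of $\bZ$. By \eqref{eq:g} we may take $\lambda=k\delta_n$, where $\delta_n=1/m+b_n/\sqrt k$. Summing over the $m$ intervals and $d$ coordinates gives
\[
E\sup_{t\in\mathbb Q\cap[0,1]}|\bW_n(t)-\Pi_m\bW_n(t)|^4
\le96dK^4m\Big(\delta_n^2+\frac{\delta_n}k\Big)\longrightarrow\frac{96dK^4}{m}.
\]
By the first expression in \eqref{eq:V}, each coordinate of $\bV_n$ is a nondecreasing function minus a linear one, so its value at an irrational $t$ lies between its one-sided limits there. Thus $\|\bV_n-\Pi_m\bV_n\|$ is a supremum over rational $t$, and in particular it is measurable. With \eqref{eq:r} we obtain
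\begin{equation}\label{eq:osc}
\limsup_{n\to\infty}E\|\bV_n-\Pi_m\bV_n\|\le K(96d/m)^{1/4}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Let $\phi$ be bounded and $1$-Lipschitz on $\ell^\infty([0,1])^d$. Then $\phi(\bV_n)$ lies between the two random variables $\phi(\Pi_m\bV_n)\pm\|\bV_n-\Pi_m\bV_n\|$. Step~2 gives $E\phi(\Pi_m\bV_n)\to E\phi(\Pi_m\cV)$, so by \eqref{eq:osc},
\[
\limsup_{n\to\infty}|E^*\phi(\bV_n)-E\phi(\cV)|\le K(96d/m)^{1/4}+|E\phi(\Pi_m\cV)-E\phi(\cV)| .
\]
Both terms vanish as $m\to\infty$, the second by the continuity of the paths of $\cV$ and bounded convergence. By (F2), $\bV_n\rightsquigarrow\cV$.

\medskip\noindent\emph{Necessity of $b_n\to0$.}
Suppose that $\bV_n\rightsquigarrow\cV$ but $b_n\not\to0$. The formula for $E\bV_n$ in Step~1 still holds. Along a subsequence, there are therefore $\eta>0$ and $t_n\to t$ such that the intercept coordinate $\zeta_n$ of $\bV_n(t_n)$ satisfies $E\zeta_n\le-\eta$. The map $(v,u)\mapsto v(u)$ is continuous at $(v,t)$ whenever $v$ is continuous. By the continuous mapping theorem, $\zeta_n$ converges in law to the intercept coordinate of $\cV(t)$, which has mean zero. Also,
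\[
\operatorname{Var}(\zeta_n)\le\alpha^{-1}K^2E\{\I_{A(t_n)}-\alpha t_n\}^2\le2K^2 .
\]
By Chebyshev's inequality, a sequence that converges in law and has bounded variances has bounded means. So $(\zeta_n)$ is bounded in $L^2$, hence uniformly integrable, and $E\zeta_n\to0$. This contradicts $E\zeta_n\le-\eta$. \qed

\end{document}
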